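\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\ppi}{\boldsymbol\pi}
\newcommand{\lo}{\underline\pi}
\newcommand{\up}{\overline\pi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Trim}{Trim}

\begin{document}
\title{\Large Model-free Confidence Intervals for Ranks from Sparse Multi-way Comparisons: A Trimmed Score Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how precisely the rank of an individual item can be certified when heterogeneous raters each order $L$ out of $n$ items and their preferences satisfy only weak stochastic transitivity. We construct simultaneous confidence intervals for all $n$ ranks. They have finite-sample coverage for every comparison design, need neither a link function nor a lower bound on the probability gaps, and are computable in polynomial time. Under random sampling, their lengths adapt to the unknown gaps around each item, even when most pairs are never compared. We prove lower bounds that match up to logarithmic factors. In particular, if the data follow a Plackett-Luce model with evenly spread strengths and each item is rated about $d$ times, the shortest model-free intervals have length $n\{(dL)^{-1/3}+d^{-1/2}\}$, up to logarithmic factors. For pairwise comparisons, giving up the model therefore replaces the parametric square root by a cube root. This loss disappears once $L$ reaches the order of $\sqrt d$. The main tool is a trimmed score that certifies, from the data alone, that a reference set contains no misplaced item.
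\end{abstract}

{\small\noindent\textbf{Keywords:} Rank inference, weak stochastic transitivity, honest confidence interval, rater heterogeneity, cube-root rate, maximum score}

\section{Introduction}

Users of an aggregated ranking usually care about particular items. They want to know whether a player belongs in the top ten, or how far a product could move if the survey were repeated. Such questions call for confidence intervals for ranks. Under the Bradley-Terry (BT) model, the Plackett-Luce (PL) model and their relatives, inference from sparse comparisons is well developed \cite{gao,liu,fan,han}. These methods estimate a strength for each item by pooling its comparisons with all opponents, and the model is what justifies this pooling.

Less is available without a parametric model. General constructions of rank intervals count the significant differences among all pairs \cite{mogstad,neuhof}, or work from a specified data-generating mechanism \cite{chandra}. Nonparametric inference has been developed for ranking scores defined through the comparison probabilities \cite{frauen}, and for rankings under monotone interaction functions \cite{crippa}. Weak stochastic transitivity (WST) assumes only that the higher of two items is the more likely winner. Under WST, expected win counts need not follow the ranking, and a direct test of a pair requires that pair to be compared repeatedly. Mao, Weed and Rigollet \cite{mao} found the minimax Kendall's tau error under WST with a uniform probability gap. Zhang and Chen \cite{zc} introduced an extended WST (EWST) assumption for multi-way comparisons by heterogeneous raters, and bounded the error of their maximum score estimator, MASTER. These error bounds are totals over all items and depend on unknown gaps, so they do not give an interval for any one item. We know of no earlier method that, under WST alone, gives intervals of length $o(n)$ when each pair is compared at most a few times.

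This paper proposes such a method, called TRimmed-score rAnk CErtification (TRACE). Suppose that $p$ raters each order $L$ random items, and let $d=pL/n$. About
\[
N(m)=d\min\{1,Lm/n\}
\]
raters see a given item together with one of its $m$ nearest neighbors in the ranking. Let $\psi(m)$ be the probability gap between items that are $m$ ranks apart. We show that, up to logarithmic factors, a rank can be certified to within $m$ places when $N(m)\psi(m)^2\ge1$, and in general not otherwise. The method is not told $\psi$, and its coverage does not depend on $\psi$.

The natural way to locate an item is to compare it with a reference set of items of known rank. Under WST, one misplaced member of this set may win or lose with certainty, and so outweigh many correctly placed members whose gaps are small. Without an assumed gap, there is also no prior bound on the number of misplaced members. We resolve this with a statistic that divides a \emph{certified} bound on that number by 100, and we iterate until the bound is zero. Several other ingredients come from earlier work. Shrinking windows and fresh batches of data are used in the multistage algorithm of \cite{mao}, which is analyzed when all gaps are equal. Using expansion to reduce the number of misplaced elements geometrically goes back to sorting networks \cite{aks}. The small nuclear norm of the comparison matrix of a ranking was exploited in \cite{hks}. For binary regression, finite-sample inference from sign restrictions was developed in \cite{rosen}, and the cube-root behavior of the maximum score estimator is due to \cite{kim}.

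We make three contributions. First, we give polynomial-time simultaneous rank intervals that have finite-sample coverage under EWST for every design. Under random sampling, they remain valid when individual raters disagree and only the population majority is transitive. Second, we bound the length of each interval in terms of the gaps near that item. Third, we prove lower bounds for all valid intervals, which determine the cost of model-free inference at the PL model and the comparison size at which that cost vanishes. They also show that some logarithmic loss is unavoidable.

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_*$ the nuclear norm, $\langle\cdot,\cdot\rangle$ the trace inner product and $\circ$ the entrywise product. For a set $B$ of columns, $M(i,B)=\sum_{j\in B}M_{ij}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on the constants in the stated assumptions. Rank 1 is the lowest.

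Section~\ref{sec:method} presents the method, its guarantees and the lower bounds. Section~\ref{sec:ex} specializes them to standard models, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Proposed Method}\label{sec:method}

\subsection{Proposed TRACE method}

There are $n\ge2$ items. Rater $k\in[p]$ gives scores $y_{ik}$ to the items in a subset $\C_k\subseteq[n]$, with ties allowed. We call $(\C_k)_{k\in[p]}$ the design. The scores are used only through
\[
z_{ijk}=\sgn(y_{jk}-y_{ik})\quad\text{if } i,j\in\C_k,\qquad z_{ijk}=0\quad\text{otherwise}.
\]
The method takes a level $\alpha\in(0,1)$, a nominal comparison size $L\in[2,n]$ and a constant $C_0\ge1$. Put
\[
J=\lceil\log_2n\rceil,\qquad \Lambda=10\log(np/\alpha),\qquad F=J(J+2),\qquad p_0=\lfloor p/F\rfloor,\qquad d_0=p_0L/n.
\]
Draw $F$ disjoint folds of $p_0$ raters each, uniformly at random and independently of the data. There are $J$ stages, and each receives $J+2$ folds. The stages are indexed by $m=2^{J-1},\dots,2,1$, and stage $m$ has radius $r=128Jm$.

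The stages are run separately for each target rank $a\in[n]$, always with the same folds. A run maintains a partition $[n]=D^-\cup S\cup D^+$, starting from $S=[n]$. When a stage begins, the items in $D^-$ have been certified to have rank at most $a-r$, and those in $D^+$ to have rank at least $a+r$. With $\ell=L|S|/n$, set
\[
\sigma=C_0\Big\{\sqrt{\Lambda d_0\ell(1+\ell)}+\Lambda(\ell+\Lambda)\Big\},\qquad \gamma=1280J^2\sigma .
\]
Whenever a fold $\K$ is in use, define for $i,j\in S$
\[
Y_{ij}=\sum_{k\in\K}z_{ijk},\qquad
s_i=\max\Big\{\sigma,\ \Big(2\Lambda\sum_{k\in\K:\,i\in\C_k}(|\C_k\cap S|-1)^2\Big)^{1/2}\Big\}.
\]
A stage has three steps.

\medskip\noindent\textbf{Step 1: weights.} On the first fold of the stage, let $\widehat G$ solve
\begin{equation}\label{eq:G}
\max_{G\in\mathbb R^{S\times S}}\langle Y,G\rangle\quad\text{subject to}\quad G^\top=-G,\quad \max_{i,j}|G_{ij}|\le1,\quad \|G\|_*\le J|S|.
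\end{equation}
Set $X_{ij}=(1+\widehat G_{ij})/2$ for $i\ne j$, and $X_{ii}=0$.

\medskip\noindent\textbf{Step 2: trimming.} Given a fold, a set $B\subseteq S$ and an integer $w\ge0$, let $V=(X_{ij}Y_{ij})_{i\in S,j\in B}$. For $M\in\mathbb R^{S\times B}$, define the \emph{trimmed score}
\[
T_i(M)=V(i,B)-\max_{W\subseteq B,\ |W|\le w}M(i,W).
\]
Let $A=\{i\in S:X(i,B)\ge w+3m\}$, let $\widehat M$ solve
\begin{equation}\label{eq:M}
\min_M\ \sum_{i\in A}\big(2\gamma-T_i(M)\big)_+\quad\text{subject to}\quad\|V-M\|\le\sigma,
\end{equation}
and put
\[
\Trim(B,w)=\{i\in S:T_i(\widehat M)>s_i+10\sigma\}.
\]
For a rank $b\in[n]$, start from $B_0=S$ and $w_0=(n-b-|D^+|)_+$. Using the next $J$ folds in turn, compute
\[
B_{t+1}=\Trim(B_t,w_t),\qquad w_{t+1}=\lfloor w_t/100\rfloor,\qquad t=0,\dots,J-1,
\]
and set $P^{\le}(b)=B_J$. Define $P^{\ge}(b)$ in the same way, with $X$ and $Y$ replaced by their transposes and with $w_0=(b-1-|D^-|)_+$.

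\medskip\noindent\textbf{Step 3: comparison with reference sets.} Let
\[
R^-=P^{\ge}(a-7r/8)\cap P^{\le}(a-r/2),\qquad R^+=P^{\ge}(a+r/2)\cap P^{\le}(a+7r/8),
\]
except that $R^-=\emptyset$ if $a-r<1$, and $R^+=\emptyset$ if $a+r>n$. On the last fold of the stage, move $i\in S$ to $D^-$ if $Y(i,R^-)>s_i$. Otherwise, move it to $D^+$ if $Y(i,R^+)<-s_i$.

\medskip
Let $D^\pm(a)$ be the final sets for target $a$. The interval for item $i$ has endpoints
\[
\lo_i=\max\big(\{1\}\cup\{a+1:i\in D^+(a)\}\big),\qquad
\up_i=\min\big(\{n\}\cup\{a-1:i\in D^-(a)\}\big).
\]

\begin{remark}
Call an item an intruder if its rank exceeds $b$, and suppose that $B$ contains at most $w$ intruders. An intruder can have a large net loss $V(i,B)$ only by losing to other intruders. Trimming removes the part of these losses that $M$ accounts for. The rest lies in at most $w$ columns of $V-M$, and a matrix of small spectral norm cannot give many rows a large sum over the same few columns. This argument applies to every feasible $M$ and all weights $X$ in $[0,1]$. Programs \eqref{eq:G} and \eqref{eq:M} serve only to make the intervals short.
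\end{remark}

\begin{remark}
When $G_{ij}=\sgn(\pi_j-\pi_i)$, the objective in \eqref{eq:G} is an increasing affine function of the MASTER objective of \cite{zc} on $S$. Step 1 is thus a convex relaxation of the maximum score estimator.
\end{remark}

\subsection{Theoretical properties of TRACE}

Either of the following assumptions suffices for coverage.

\begin{assumption}[Rater-wise transitivity, arbitrary design]\label{a1}
Given the design, the raters are independent. There is a ranking $\ppi^*$ such that, given the design, $\Pr(y_{ik}<y_{jk})\ge\Pr(y_{jk}<y_{ik})$ whenever $i,j\in\C_k$ and $\pi_i^*<\pi_j^*$.
\end{assumption}

\begin{assumption}[Population transitivity, random design]\label{a2}
The pairs $(\C_k,(y_{ik})_{i\in\C_k})$ are independent across $k$. For a constant $c_0\ge1$,
\begin{equation}\label{eq:design}
\Pr(I\subseteq\C_k)\le c_0(L/n)^{|I|}\qquad\text{for all } I\subseteq[n],\ k\in[p].
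\end{equation}
There is a ranking $\ppi^*$ such that the average gaps
\[
\bar q_{ij}=\frac{n^2}{pL^2}\sum_{k=1}^p\E z_{ijk}
\]
are nonnegative whenever $\pi_i^*<\pi_j^*$.
\end{assumption}

\begin{remark}[Connection with EWST]\label{rk:ewst}
The EWST assumption of \cite{zc} is Assumption~\ref{a1} with strict inequalities and with independent scores within each rater. Their non-uniform sampling design gives every subset of size $L_k$ between $c_{\min}$ and $c_{\max}$ times its uniform probability. It satisfies \eqref{eq:design} with $L=\max_kL_k$ and $c_0=c_{\max}$. If all $L_k=L$, and every rater who sees $i$ and $j$ favors $j$ with a gap of at least $q$, then $\bar q_{ij}\ge c_{\min}q/2$.
\end{remark}

Whenever Assumption~\ref{a2} is used, $C_0$ is a sufficiently large constant that depends only on $c_0$.

\begin{theorem}\label{thm:cover}
Under Assumption~\ref{a1} or Assumption~\ref{a2},
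\[
\Pr\big(\lo_i\le\pi_i^*\le\up_i\ \text{ for all } i\in[n]\big)\ge1-\alpha .
\]
Under Assumption~\ref{a1}, this holds conditionally on the design and for any choice of $L$ and $C_0$.
\end{theorem}

To describe the lengths, recall that $d=pL/n$ and $N(m)=d\min\{1,Lm/n\}$. Define the local gap of item $i$ at scale $m$ by
\[
\psi_i(m)=\min\big\{\bar q_{jj'}:\ \pi^*_{j'}-\pi^*_j\ge m,\ \ |\pi_j^*-\pi_i^*|\le384Jm,\ \ |\pi_{j'}^*-\pi_i^*|\le384Jm\big\},
\]
with $\min\emptyset=\infty$.

\begin{theorem}\label{thm:length}
Suppose Assumption~\ref{a2} holds. There is a constant $C_1$, depending only on $c_0$, with the following property. Let $m_i^*$ be the smallest number in $\{1,2,4,\dots\}$ such that
\begin{equation}\label{eq:snr}
N(m)\,\psi_i(m)^2\ge C_1\Lambda^9
\end{equation}
for every power of two $m\ge m_i^*$. Then, with probability at least $1-\alpha$, all the intervals cover their ranks and
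\[
\up_i-\lo_i\le256J\,m_i^*\qquad\text{for all } i\in[n].
\]
\end{theorem}

The gaps need not be monotone or smooth, and they may vanish for pairs that are fewer than $m_i^*$ ranks apart.

We turn to lower bounds. Consider any rule that maps the design and the observed rankings, possibly with extra randomness, to intervals $[\lo_i,\up_i]$. Call it \emph{honest} if $\Pr(\lo_i\le\pi_i^*\le\up_i)\ge1-\alpha$ for each $i$, for every fixed design, and for all score distributions that satisfy EWST. This asks less than Theorem~\ref{thm:cover} provides.

\begin{theorem}\label{thm:lower}
Let the subsets $\C_k$ be independent of the scores and satisfy \eqref{eq:design}. Let $\ppi^*$ be the identity, and fix $i,m\ge1$ with $i+m\le n$. Every honest rule has the following properties.
\begin{enumerate}
\item Suppose $y_{jk}=\theta_j+\epsilon_{jk}$, where $\theta_1<\dots<\theta_n$ and the errors are i.i.d.\ with finite Fisher information $\mathcal I$ for location. Then
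\[
\Pr(\up_i\ge i+m)\ge1-\alpha-\tfrac12\sqrt{c_0\,\mathcal I\,N(m)}\ (\theta_{i+m}-\theta_i).
\]
\item For every nondecreasing $\psi:\mathbb N\to(0,1]$, there are independent scores, with the same laws for all raters and with gap at least $\psi(j'-j)$ for all $j<j'$, under which
\[
\Pr(\up_i\ge i+m)\ge1-\alpha-\sqrt{2c_0N(m)}\ \psi(m).
\]
\end{enumerate}
The symmetric statements hold for $\lo_i$.
\end{theorem}

\begin{remark}
By the second part, Theorem~\ref{thm:length} is minimax optimal for every gap profile $\psi$, up to a factor of order $\log n$ in the length and a factor of order $\Lambda^9$ in the number of raters. The first part holds at each parameter value of a location model. Its proof compares the truth only with alternatives in which every rater follows the same location model, with rater-specific strengths that respect a common ranking. Rater heterogeneity alone therefore forces this bound, even if the error distribution is known.
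\end{remark}

Theorem~\ref{thm:length} requires gaps across about $\log n$ consecutive blocks of ranks around an item. The next result shows why a requirement of this kind is needed.

\begin{theorem}\label{thm:perc}
Fix a pairwise design and let $\ppi^*$ be the identity. Suppose that the higher item wins comparison $k$ with probability $(1+q_k)/2\ge1/2$, independently and without ties. Form a random directed graph by keeping each comparison $k$ independently with probability $q_k$, directed from its lower item to its higher item. Let $\U_i$ be the set of other items reachable from $i$. Then every honest rule satisfies
\[
\Pr(\up_i\ge n-x)\ge1-\alpha-\Pr(|\U_i|>x)\qquad\text{for all } x\ge0.
\]
\end{theorem}

\begin{remark}
Suppose the items form $K$ tiers, with no gaps inside a tier, and pairs are sampled uniformly with $d\ge2$. Directed paths then have at most $K-1$ edges, so $\E|\U_i|\le2d^{K-1}$. If $d^{K-1}=o(n)$, honest upper endpoints are $n-o(n)$ with probability at least $1-\alpha-o(1)$. This holds even for the bottom tier, and however large the gaps between tiers are.
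\end{remark}

\subsection{Computation}

TRACE solves $O(nJ^2)$ convex programs, each with $O(n^2)$ variables. Program \eqref{eq:G} is a semidefinite program. So is \eqref{eq:M}, because
\[
\max_{W\subseteq B,\,|W|\le w}M(i,W)=\min_{x\ge0}\Big\{wx+\sum_{j\in B}(M_{ij}-x)_+\Big\}.
\]
The proofs require only feasible points whose objective values are within $\sigma\ge1$ of the optimum. Both feasible sets are bounded and contain an explicit ball, taken within the skew-symmetric matrices in the case of \eqref{eq:G}. Such points can therefore be found in polynomial time, and the whole method runs in time polynomial in $n$ and $p$.

\section{Examples}\label{sec:ex}

\subsection{Plackett-Luce and Thurstone models}

\begin{proposition}\label{prop:pl}
Let $y_{ik}=\theta_i+\epsilon_{ik}$ with i.i.d.\ standard Gumbel or standard normal errors, and let $\theta_{i+1}-\theta_i\asymp1/n$. Let the subsets have size $L$ and be drawn, independently of the scores, from the non-uniform design in Remark~\ref{rk:ewst}. Put
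\[
\rho=n\min\big\{1,\ (dL)^{-1/3}+d^{-1/2}\big\}.
\]
\begin{enumerate}
\item With probability at least $1-\alpha$, TRACE satisfies $\max_i(\up_i-\lo_i)\lesssim\Lambda^{11/2}(1+\rho)$.
\item There is a constant $c>0$ such that, for every honest rule and every item $i$,
\[
\Pr(\up_i-\lo_i\ge\lfloor c\rho\rfloor)\ge0.9-2\alpha .
\]
\item In the BT model with $\theta_i=i/n$, uniformly sampled pairs and $d\le\log^2n$, every honest rule and every item $i$ satisfy
\[
\Pr(\up_i-\lo_i\ge n-1-2n^{7/8})\ge1-2\alpha-2n^{-1/8}.
\]
\end{enumerate}
\end{proposition}

The term $nd^{-1/2}$ is the parametric order, which BT-based inference attains up to logarithmic factors \cite{gao}. Ignoring such factors, model-free intervals must be longer by the factor $\max\{1,(d/L^2)^{1/6}\}$. This equals $d^{1/6}$ in order for pairwise data, and is bounded exactly when $L\gtrsim\sqrt d$.

The third part shows that the logarithmic loss exceeds the usual cost of simultaneous inference. When $\log n\ll d\le\log^2n$, win counts locate every rank to within $o(n)$ under the BT model, yet honest intervals must cover nearly all of $[n]$.

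\subsection{A uniform probability gap}

\begin{proposition}\label{prop:gap}
Suppose Assumption~\ref{a2} holds with $\bar q_{ij}\ge q>0$ whenever $\pi_i^*<\pi_j^*$, and that $dq^2\ge C_1\Lambda^9$. Let $\widehat\ppi$ order the items by $\lo_i$. With probability at least $1-\alpha$,
\[
\max_i|\widehat\pi_i-\pi_i^*|\ \le\ \max_i(\up_i-\lo_i)\ \lesssim\ \Lambda+\frac{\Lambda^{10}\,n^2}{pL^2q^2}.
\]
\end{proposition}

For comparison, the bounds in \cite{zc} give an \emph{average} rank error of order at best $n^2\log n/(pLq^2)$, for an estimator that is NP-hard to compute. Up to logarithmic factors, Proposition~\ref{prop:gap} gains a factor of $L$, applies to every item, and comes with a certificate that does not require knowledge of $q$.

\section{Discussions}\label{sec:disc}

We have shown that weak transitivity is enough for inference on individual ranks from sparse data, and we have determined the attainable precision up to logarithmic factors. The answer bears on survey design. Asking each rater to order about $\sqrt d$ items makes model-free inference as precise in rate as inference under the PL model.

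The results concern rates, and we report no numerical study. The constants, the power of $\Lambda$ and the number of folds were chosen to keep the proofs short, and they would make TRACE very conservative on data of moderate size. Proposition~\ref{prop:pl} rules out removing all logarithmic factors, but their exact form remains open.

Two further questions remain. Coverage holds for every fixed design, whereas our length bound needs random sampling, and the best lengths on a general comparison hypergraph are unknown. Also, the first part of Theorem~\ref{thm:lower} lets a rater's strengths depend on the subset that the rater sees, as EWST with a fixed design permits. If this is excluded and coverage is required only on average over the design, shorter intervals may be possible.

\appendix
\section{Proof of Theoretical Results}

Throughout, we label the items so that $\pi_i^*=i$. We use the facts $J\le\min\{n,\Lambda\}$, $F\le3J^2$ and $e^{-\Lambda}\le\alpha(np)^{-10}$. Under Assumption~\ref{a2}, put $\bar Y_{ij}=p_0(L/n)^2\bar q_{ij}$. The matrix $\bar Y$ is skew-symmetric and nonnegative above the diagonal, and it is restricted to $S$ where needed. The following lemma is proved at the end.

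\begin{lemma}\label{lem:conc}
Under Assumption~\ref{a2}, the choice of folds has the following property with probability at least $1-3n^4e^{-\Lambda}$. Consider any fold, and let $S$ and $\Omega\in[0,1]^{S\times S}$ be determined by the earlier folds. Given the choice of folds and the earlier data, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:conc}
\|\Omega\circ(Y-\bar Y)\|\le\sigma,\qquad
\max_{i\in S}\Big|\sum_{j\in S}\Omega_{ij}(Y_{ij}-\bar Y_{ij})\Big|\le\sigma,\qquad
s_i=\sigma\ \text{ for all } i\in S.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
\textbf{The sign inequalities.} For each call $\Trim(B,w)$ made in computing a set $P^\le(b)$, consider the inequalities
\begin{equation}\label{eq:sign1}
\sum_{j\in B,\ j\le b}X_{ij}Y_{ij}\le s_i\qquad\text{for all } i\in S\text{ with } i>b.
\end{equation}
For each execution of Step 3, consider
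\begin{equation}\label{eq:sign2}
\sum_{j\in R^-,\ j\le a-r/2}Y_{ij}\le s_i\qquad\text{for all } i\in S\text{ with } i>a-r/2.
\end{equation}
Let $\mathcal E$ be the event that all these inequalities hold, together with their mirror images for $P^\ge$ and $R^+$. There are at most $nJ(4J+2)\le6n^3$ such families. Up to mirroring, each family reads $\sum_j\Omega_{ij}Y_{ij}\le s_i$ for $i\in S$. Here $\Omega\in[0,1]^{S\times S}$ is determined by the earlier folds, and $\Omega_{ij}=0$ unless $j<i$.

Under Assumption~\ref{a1}, condition on the design, the choice of folds and the earlier data. The variables $\sum_j\Omega_{ij}z_{ijk}$, $k\in\K$, are independent and have nonpositive means. They are bounded in absolute value by $1_{\{i\in\C_k\}}(|\C_k\cap S|-1)$. By Hoeffding's inequality \cite{hoeffding}, each inequality fails with probability at most $e^{-\Lambda}$. Hence $\Pr(\mathcal E^c)\le6n^4e^{-\Lambda}\le\alpha$.

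Under Assumption~\ref{a2}, we have $\sum_j\Omega_{ij}\bar Y_{ij}\le0$, so \eqref{eq:conc} implies the whole family. Hence
\begin{equation}\label{eq:Ec}
\Pr(\mathcal E^c)\le(3n^4+6n^3)e^{-\Lambda}\le\alpha/2 .
\end{equation}
The rest of the proof is deterministic on $\mathcal E$.

\textbf{One trimming step.} Let $H=\{j:j>b\}$. We claim that
\begin{equation}\label{eq:contract}
|B\cap H|\le w\quad\Longrightarrow\quad|\Trim(B,w)\cap H|\le\lfloor w/100\rfloor .
\end{equation}
Put $W=B\cap H$ and take $i\in\Trim(B,w)\cap H$. Since $|W|\le w$, the definition of $T_i$ and \eqref{eq:sign1} give
\[
s_i+10\sigma<T_i(\widehat M)\le V(i,B\setminus W)+(V-\widehat M)(i,W)\le s_i+(V-\widehat M)(i,W).
\]
So coordinate $i$ of the vector $(V-\widehat M)\mathbf 1_W$ exceeds $10\sigma$. This vector has squared Euclidean norm at most $\sigma^2w$. At most $w/100$ of its coordinates can therefore exceed $10\sigma$, which proves \eqref{eq:contract}.

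\textbf{Induction over the stages.} We show that each stage begins with
\begin{equation}\label{eq:inv}
D^-\subseteq\{j:j\le a-r\},\qquad D^+\subseteq\{j:j\ge a+r\}.
\end{equation}
This is trivial at the first stage. Assume it at some stage. Every rank $b$ used in that stage lies in $[n]$ and satisfies $|b-a|<r$. Thus $D^+\subseteq H$ and $D^-\cap H=\emptyset$, so that $|S\cap H|=n-b-|D^+|=w_0$. By \eqref{eq:contract}, $|B_t\cap H|\le w_t$ for all $t$. Since $w_0<100^J$, we have $w_J=0$. Hence $P^\le(b)\subseteq\{j:j\le b\}$, and symmetrically $P^\ge(b)\subseteq\{j:j\ge b\}$. It follows that
\begin{equation}\label{eq:pure}
R^-\subseteq[a-7r/8,\ a-r/2],\qquad R^+\subseteq[a+r/2,\ a+7r/8].
\end{equation}
By \eqref{eq:sign2}, no item above $a-r/2$ is moved to $D^-$. Symmetrically, no item below $a+r/2$ is moved to $D^+$. This is \eqref{eq:inv} for the radius $r/2$.

At the end, $i\in D^-(a)$ implies $i<a$, and $i\in D^+(a)$ implies $i>a$. Therefore $\lo_i\le i\le\up_i$ for every $i$.
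\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Apply Lemma~\ref{lem:conc} to every use of a fold. In Step 1 take $\Omega_{ij}=1$. In Step 2 take $\Omega_{ij}=X_{ij}1_{\{j\in B\}}$, or $X_{ji}1_{\{j\in B\}}$ for $P^\ge$. In Step 3 take $\Omega_{ij}=1_{\{j\in R^\pm\}}$. There are at most $nJ(4J+3)\le7n^3$ such uses, and $(3n^4+7n^3)e^{-\Lambda}\le\alpha/2$. By \eqref{eq:Ec}, with probability at least $1-\alpha$, the event $\mathcal E$ holds and \eqref{eq:conc} holds in every use. We work on this event, on which \eqref{eq:inv} and \eqref{eq:pure} are available. The next lemma, proved below, describes one stage.

\begin{lemma}\label{lem:stage}
Suppose stage $m$ begins with $S\subseteq\{j:|j-a|<2r\}$. Suppose also that $\bar Y_{jj'}\ge\mu$ for all $j,j'\in S$ with $j'-j\ge m$, where $\mu m\ge3\gamma$. Then, after the stage, $D^-$ contains every item $j\le a-r$, and $D^+$ contains every item $j\ge a+r$.
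\end{lemma}

Fix $i$ and put $r^*=128Jm_i^*$. We show that $\up_i<i+r^*$. The bound $\lo_i>i-r^*$ is symmetric, and together they prove the theorem. There is nothing to show if $i+r^*>n$. Otherwise, consider the run with target $a=i+r^*$.

We claim that the conclusion of Lemma~\ref{lem:stage} holds at every stage $m\ge m_i^*$. It is vacuous when $r\ge n$, which includes the first stage. Moreover, the conclusion at one stage gives the hypothesis on $S$ at the next. So it remains to check the gap hypothesis at a stage with $r<n$.

Since $|a-i|=r^*\le r$, all items of $S$ are within $3r=384Jm$ of $i$. We may therefore take $\mu=d_0(L/n)\psi$ with $\psi=\psi_i(m)$. As $m<n$, the minimum defining $\psi$ is over a nonempty set, and \eqref{eq:design} gives $\psi\le c_0$. Put $\lambda=Lr/n$ and $\Delta=d_0\lambda/(1+\lambda)$. Since $\ell\le4\lambda$,
\[
\mu m=\frac{(1+\lambda)\Delta\psi}{128J},\qquad
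3\gamma=3840J^2\sigma\le15360\,C_0J^2(1+\lambda)\big(\sqrt{\Lambda\Delta}+\Lambda^2\big).
\]
It thus suffices to have
\begin{equation}\label{eq:need}
\Delta\psi\ge2\cdot10^6\,C_0\,\Lambda^3\big(\sqrt{\Lambda\Delta}+\Lambda^2\big).
\end{equation}
By \eqref{eq:snr}, $p\ge N(m)\ge C_1\Lambda^9/c_0^2\ge F$ for large $C_1$. Hence $d_0\ge d/(2F)$, and
\[
\Delta\ge\tfrac12d_0\min\{1,\lambda\}\ge N(m)/(12\Lambda^2).
\]
So $\Delta\psi^2\ge C_1\Lambda^7/12$. This gives both
\[
\Delta\psi\ge\sqrt{C_1/12}\ \Lambda^3\sqrt{\Lambda\Delta}\qquad\text{and}\qquad\Delta\psi\ge C_1\Lambda^7/(12c_0),
\]
and \eqref{eq:need} follows for large $C_1$. This proves the claim. At stage $m_i^*$, it gives $i=a-r^*\in D^-(a)$, so $\up_i\le a-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ppi'$ move item $i$ to rank $i+m$ and preserve the order of the other items. Fix the design. Call rater $k$ \emph{affected} if $\C_k$ contains $i$ and at least one of $i+1,\dots,i+m$. For all other raters, $\ppi^*$ and $\ppi'$ agree on $\C_k$. By \eqref{eq:design}, the number $N'$ of affected raters satisfies
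\[
\E N'\le c_0p\min\{L/n,\ m(L/n)^2\}=c_0N(m).
\]
In each part, we change the law of $y_{ik}$ for the affected raters so that EWST holds for $\ppi'$. Honesty then gives $\up_i\ge i+m$ with probability at least $1-\alpha$ under the new law.

Let $h^2=\int(\sqrt{f}-\sqrt{g})^2$ be the squared Hellinger distance between the old and new laws of one changed score. Squared Hellinger distance is subadditive over independent coordinates, and total variation distance is at most Hellinger distance. So the two laws of the data are within $h\sqrt{N'}$ in total variation. Averaging over the design and using Jensen's inequality, we obtain, under the original law,
\begin{equation}\label{eq:twopoint}
\Pr(\up_i\ge i+m)\ge1-\alpha-h\sqrt{c_0N(m)}.
\end{equation}

For the first part, give item $i$ the location $\theta_{i+m}+\eta$ for the affected raters, where $\eta>0$ is small. Within every $\C_k$, the locations are now ordered as in $\ppi'$. A location difference $t>0$ produces the gap $\Pr(|\epsilon-\epsilon'|<t)>0$, where $\epsilon,\epsilon'$ are independent errors. Hence EWST holds. If $f$ is the error density, then $\|(\sqrt f)'\|_2=\sqrt{\mathcal I}/2$, so a shift by $t$ has $h\le\sqrt{\mathcal I}\,t/2$. Apply \eqref{eq:twopoint} and let $\eta\to0$.

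For the second part, put $q=\psi(m)$ and $y_{jk}=j$ for $j\ne i$. Let $y_{ik}$ equal $i$ with probability $(1+q)/2$, and $i+m+1/2$ otherwise. The pairs $(i,j)$ with $i<j\le i+m$ have gap $q\ge\psi(j-i)$, and all other pairs have gap 1. Exchanging the two probabilities for the affected raters gives EWST for $\ppi'$. Here $h^2=2(1-\sqrt{1-q^2})\le2q^2$, and \eqref{eq:twopoint} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perc}]
Generate the random graph first. Let the higher item win every kept comparison, and decide the other comparisons by fair coins. The higher item then wins comparison $k$ with probability $q_k+(1-q_k)/2$, so the data have the stated law.

Now condition on the graph. Let $\ppi'$ list, from the bottom, the items outside $\U_i\cup\{i\}$, then $i$, and then $\U_i$, keeping the original order within each group. No kept edge leaves $\U_i\cup\{i\}$, and $i$ is the lowest item of this set. Hence every kept comparison agrees with $\ppi'$.

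Biasing each fair coin by $\eta>0$ toward $\ppi'$ gives a law that satisfies EWST for $\ppi'$. Indeed, each comparison can be generated by independent scores, one equal to $0$ and the other to $\pm1$. There are finitely many possible outcomes, so the coverage inequality persists as $\eta\to0$. Since $\pi'_i=n-|\U_i|$, we get $\up_i\ge n-|\U_i|$ with conditional probability at least $1-\alpha$. Averaging over the graph proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pl}]
A strength difference $t$ produces the gap $\tanh(t/2)$ under Gumbel errors and $2\Phi(t/\sqrt2)-1$ under normal errors. The strengths have bounded range, so $\psi_i(m)\gtrsim m/n$ by Remark~\ref{rk:ewst}. Thus \eqref{eq:snr} holds once both $d(m/n)^2$ and $dL(m/n)^3$ exceed a large multiple of $\Lambda^9$. This gives
\[
m_i^*\lesssim1+n\{\Lambda^3(dL)^{-1/3}+\Lambda^{9/2}d^{-1/2}\}.
\]
The first part follows from Theorem~\ref{thm:length} and the trivial bound $n$ on the length.

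For the second part, let $m=\lfloor c\rho\rfloor$ with $c\le1/4$. If $m=0$, the claim follows from coverage. Otherwise, since $m/n\le2c\max\{(dL)^{-1/3},d^{-1/2}\}$,
\[
N(m)(m/n)^2=\min\{d(m/n)^2,\ dL(m/n)^3\}\le4c^2 .
\]
At least one of $i+m\le n$ and $i-m\ge1$ holds, and by symmetry we assume the former. Both error laws have $\mathcal I=1$. For small $c$, Theorem~\ref{thm:lower} gives $\Pr(\up_i\ge i+m)\ge0.9-\alpha$. Combine this with $\Pr(\lo_i\le i)\ge1-\alpha$.

For the third part, the expected number of kept comparisons between $j$ and $j+g$ is at most $dg/\{2n(n-1)\}$. The edges of a path come from distinct raters, who are independent. Counting paths from $i$ therefore gives
\[
\E|\U_i|\le\sum_{t=1}^{n-1}\Big(\frac{d}{2n(n-1)}\Big)^t\sum_{\substack{g_1,\dots,g_t\ge1\\ g_1+\dots+g_t\le n-1}}g_1\cdots g_t .
\]
The inner sum is the coefficient of $x^{n-1}$ in $x^t(1-x)^{-2t-1}$, which is $\binom{n-1+t}{2t}$. By the inequality of arithmetic and geometric means, it is at most $(n-1/2)^{2t}/(2t)!$. Since $(n-1/2)^2\le\frac98n(n-1)$,
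\[
\E|\U_i|\le\sum_{t\ge1}\frac{(9d/16)^t}{(2t)!}\le e^{3\sqrt d/4}\le n^{3/4}.
\]
Apply Theorem~\ref{thm:perc} with $x=n^{7/8}$, average over the design, and use Markov's inequality. This gives $\Pr(\up_i\ge n-n^{7/8})\ge1-\alpha-n^{-1/8}$. The same bound holds for the event $\lo_i\le1+n^{7/8}$ by symmetry.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Here $\psi_i(m)\ge q$, so \eqref{eq:snr} holds for all $m\ge C_1\Lambda^9n/(dLq^2)$. Theorem~\ref{thm:length} gives the bound on $w=\max_i(\up_i-\lo_i)$. On the coverage event, $i-w\le\lo_i\le i$ for all $i$. Hence $\widehat\ppi$ correctly orders every pair more than $w$ ranks apart, and $|\widehat\pi_i-i|\le w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
By symmetry, we treat only $D^-$, and we may assume $a-r\ge1$. We have $|S|\le4r-1$. By \eqref{eq:inv}, $S$ contains every integer in $(a-r,a]$.

\textbf{Accuracy of the weights.} Let $G^*_{ij}=\sgn(j-i)$ on $S$. Split $S$ into a lower and an upper half, and continue recursively. This writes $G^*$ as a sum of at most $J$ block diagonal matrices. A block whose halves have sizes $x$ and $x'$ has nuclear norm $2\sqrt{xx'}\le x+x'$. So $\|G^*\|_*\le J|S|$, and $G^*$ is feasible in \eqref{eq:G}. Define
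\[
e_i=\sum_{j\in S}|\bar Y_{ij}|\,\big|X_{ij}-1_{\{i<j\}}\big| .
\]
The entries of $\bar Y$ and of $G^*-\widehat G$ are nonnegative above the diagonal and nonpositive below it. Using the near-optimality of $\widehat G$ and \eqref{eq:conc}, we get
\begin{equation}\label{eq:e}
2\sum_{i\in S}e_i=\langle\bar Y,G^*-\widehat G\rangle\le\sigma+\langle Y-\bar Y,\widehat G-G^*\rangle\le\sigma+2\sigma J|S|\le8\sigma Jr .
\end{equation}

\textbf{One trimming step.} Call $i\in S$ \emph{eligible} if at least $w+5m$ members of $B$ lie above it. We claim that $\Trim(B,w)$ omits at most $m$ eligible items.

Let $M^*=(X_{ij}\bar Y_{ij})_{i\in S,j\in B}$, which is feasible in \eqref{eq:M} by \eqref{eq:conc}. We have
\[
M^*_{ij}\ \ge\ X_{ij}|\bar Y_{ij}|-2|\bar Y_{ij}|\,\big|X_{ij}-1_{\{i<j\}}\big|,\qquad
X_{ij}|\bar Y_{ij}|\ \ge\ \mu X_{ij}-\mu1_{\{|i-j|<m\}} .
\]
The first inequality is clear for $j\ge i$ and is an equality for $j<i$. The second follows from the gap hypothesis and $X_{ij}\le1$. Sum these over $j\in B\setminus W$, where $|W|\le w$. With the row sum bound in \eqref{eq:conc}, this gives, for $i\in A$,
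\begin{align*}
T_i(M^*)&=(V-M^*)(i,B)+\min_{|W|\le w}M^*(i,B\setminus W)\\
&\ge-\sigma+\mu\{X(i,B)-w-2m\}-2e_i\ \ge\ -\sigma+\mu m-2e_i\ \ge\ 2\gamma-2e_i .
\end{align*}
By \eqref{eq:e}, the objective of \eqref{eq:M} at $\widehat M$ is therefore at most $8\sigma Jr+\sigma$. An omitted item of $A$ has $T_i(\widehat M)\le11\sigma\le\gamma$, so it contributes at least $\gamma$ to this objective. Hence at most $(8Jr+1)\sigma/\gamma$ items of $A$ are omitted.

An eligible item $i$ has at least $w+4m$ members $j\in B$ with $j-i\ge m$. Thus $X(i,B)\ge w+4m-e_i/\mu$. If $i\notin A$, it follows that $e_i>\mu m\ge3\gamma$. By \eqref{eq:e}, this happens for at most $4Jr\sigma/(3\gamma)$ items. In total, at most $10Jr\sigma/\gamma=m$ eligible items are omitted, as claimed. The same argument applies to the transposed step, since $X_{ji}=1-X_{ij}$ for $i\ne j$ leaves each $e_i$ unchanged.

\textbf{Size of the reference set.} Consider the computation of $P^\le(b)$ with $b=a-r/2$. Put $b_1=b-6m$, and $b_{t+1}=b_t-w_t-6m$ for $t\ge1$. Since $w_0\le|S|\le4r$,
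\[
b-b_J\le6Jm+\sum_{t\ge1}w_t\le\frac{6r}{128}+\frac{4r}{99}<\frac r8 .
\]
In particular, all integers in $(b_J,b]$ belong to $S$.

We show by induction that, for $t\ge1$, the set $B_t$ omits at most $m$ of the items $i\in S$ with $i\le b_t$. An item $i\le b_1$ lies below at least $w_0+6m$ members of $B_0=S$, so it is eligible in the first step. This gives the case $t=1$. If the statement holds for $t$, then $B_t$ contains at least $w_t+5m$ of the $w_t+6m$ integers in $(b_{t+1},b_t]$. Every $i\in S$ with $i\le b_{t+1}$ is then eligible in the next step, which gives the statement for $t+1$.

Hence $P^\le(a-r/2)$ omits at most $m$ items of $S$ at or below $a-5r/8$. In the same way, $P^\ge(a-7r/8)$ omits at most $m$ items of $S$ at or above $a-3r/4$. Therefore $|R^-|\ge r/8-2m\ge m$.

\textbf{The final comparison.} Let $i\in S$ with $i\le a-r$. By \eqref{eq:pure}, every $j\in R^-$ has $j-i\ge r/8\ge m$. By \eqref{eq:conc},
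\[
Y(i,R^-)\ge\mu|R^-|-\sigma\ge3\gamma-\sigma>\sigma=s_i .
\]
So $i$ is moved to $D^-$. The items $i\le a-r$ outside $S$ are already in $D^-$ by \eqref{eq:inv}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp} in the following form. Let $Q_k$ be independent centered square matrices of order at most $n$, with $\|Q_k\|\le R$. If $\sum_k\E Q_kQ_k^\top$ and $\sum_k\E Q_k^\top Q_k$ both have norm at most $v$, then
\begin{equation}\label{eq:bern}
\Pr\Big(\Big\|\sum_kQ_k\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).
\end{equation}
This includes the scalar case. Below, $C$ denotes constants that depend only on $c_0$.

\textbf{The choice of folds.} By \eqref{eq:design}, $|\E z_{ijk}|\le c_0(L/n)^2$. Hoeffding's inequality also holds for sampling without replacement \cite[Section 6]{hoeffding}. So, with probability at least $1-n^2Fe^{-\Lambda}\ge1-3n^4e^{-\Lambda}$,
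\[
\Big|\sum_{k\in\K}\E z_{ijk}-\bar Y_{ij}\Big|\le c_0(L/n)^2\sqrt{2p_0\Lambda}
\]
for all pairs and all folds. Fix such a choice of folds, and condition on the earlier data. The spectral norm and the absolute row sums of $\Omega\circ(\E Y-\bar Y)$ are then at most
\[
|S|\,c_0(L/n)^2\sqrt{2p_0\Lambda}\le c_0\ell\sqrt{2d_0\Lambda}.
\]

\textbf{Truncation.} Let $\nu_k=|\C_k\cap S|$ and $Z_k=(\Omega_{ij}z_{ijk})_{i,j\in S}$. Put $\beta=\lceil e^2\ell+3\Lambda+\log c_0\rceil$. By \eqref{eq:design},
\[
\Pr(\nu_k\ge\beta)\le c_0\binom{|S|}{\beta}(L/n)^\beta\le c_0(e\ell/\beta)^\beta\le e^{-3\Lambda}.
\]
Let $\widetilde Z_k=Z_k1_{\{\nu_k<\beta\}}$. With probability at least $1-pe^{-3\Lambda}$, we have $\nu_k<\beta$ for all $k\in\K$. The truncation changes the expected sum by at most $pne^{-3\Lambda}\le1$, both in spectral norm and in each row sum.

\textbf{Concentration.} Put $\zeta_{ik}=1_{\{i\in\C_k,\ \nu_k<\beta\}}(\nu_k-1)$. The matrix $\widetilde Z_k$ is supported on $\C_k\cap S$, has zero diagonal, and has entries in $[-1,1]$. Its spectral norm and absolute row sums are thus at most $(\nu_k-1)_+1_{\{\nu_k<\beta\}}$. Consequently, both $\widetilde Z_k\widetilde Z_k^\top$ and $\widetilde Z_k^\top\widetilde Z_k$ are at most $\operatorname{diag}(\zeta_{ik}^2)_{i\in S}$ in the semidefinite order. Applying \eqref{eq:design} to pairs and triples gives
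\[
\sum_{k\in\K}\E\zeta_{ik}^2\le c_0p_0\big\{|S|(L/n)^2+|S|^2(L/n)^3\big\}=c_0d_0\ell(1+\ell)=:v .
\]
Centering does not increase these second moments. Apply \eqref{eq:bern} with $R=2\beta$ to $\sum_k(\widetilde Z_k-\E\widetilde Z_k)$ and to each of its row sums. With probability at least $1-4n^2e^{-3\Lambda}$, its norm and all its row sums are at most $C(\sqrt{v\Lambda}+\beta\Lambda)$ in absolute value.

Finally, the variables $\zeta_{ik}^2$ are bounded by $\beta^2$, and their variances sum over $k$ to at most $\beta^2v$. By \eqref{eq:bern}, with probability at least $1-2n^2e^{-3\Lambda}$,
\[
\sum_{k\in\K}\zeta_{ik}^2\le C(v+\beta^2\Lambda)\qquad\text{for all } i\in S.
\]
The second term in the definition of $s_i$ is then at most $C(\sqrt{v\Lambda}+\beta\Lambda)$.

Since $\beta\le C(\ell+\Lambda)$, these bounds give \eqref{eq:conc} when $C_0$ is large enough. The total failure probability is at most $(p+6n^2)e^{-3\Lambda}\le e^{-\Lambda}$.
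\end{proof}

\end{document}
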